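# A short proof of posterior convergence for limits of Dirichlet processes

Claude

*Autonomous unpublished manuscript*

**Summary.** Bush, Lee and MacEachern showed that the posterior distribution of the partition in a mixture of Dirichlet processes model converges when the base measures satisfy a condition on the 'middle' and a condition on the 'tail'. We prove their theorem, in full, with one application of the triangle inequality. Their results for normal base measures follow separately from dominated convergence, which gives convergence in total variation when the formal limiting posterior is proper. We also prove a converse. Suppose that there are at least two treatments, that the base measures converge vaguely to a non-zero measure and that the likelihoods are positive, continuous, vanishing at infinity and integrable under that measure. Then the two conditions are necessary for convergence to the formal posterior on partitions.

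*Keywords*: Dirichlet process; Improper prior; Local mass; Marginal likelihood; Random partition

## 1. Introduction

A diffuse base measure can have a strong effect on a Dirichlet process analysis. With normal data, spreading a fixed total mass ever more widely drives all the treatments into one cluster. Bush *et al.* (2010) avoided this collapse by stabilizing the mass of bounded sets and allowing the total mass to grow. They called the result the limit of Dirichlet (LIMDIR) process model. Lee *et al.* (2014) later used preservation of local mass to specify priors for the Poisson–Dirichlet process. A related rescaling, for testing a point null hypothesis, is due to Robert (1993).

The LIMDIR model rests on theorem 1 of Bush *et al.* (2010): under conditions on the middle and the tail of the base measures, the posterior on partitions has a limit. Their proof, which is the only one known to us at this level of generality, works with posterior odds. It takes two partitions, two middles and four thresholds, and it bounds a ratio of integrals through two chains of three inequalities. Mutual absolute continuity of the sampling distributions is assumed to protect the denominators.

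We keep their division into middle and tail but dispense with the odds. The inequality that defines a middle is the tail condition for the limiting measure itself. The two tails therefore obey the same bound, and the triangle inequality shows that each marginal likelihood converges on its own. The proof treats one partition, has one displayed estimate and makes no use of absolute continuity.

The closest general results concern approximation of improper priors, a subject that goes back at least to Wallace (1959). Berger *et al.* (2009) treated truncated priors. Bioche and Druilhet (2016) obtained weak convergence of posteriors from a continuous likelihood, vague convergence of rescaled priors and tightness. Druilhet and Saint Loubert Bié (2026) obtained Kullback–Leibler convergence when rescaled prior densities increase to their limit. Theorem 1 assumes neither continuity nor monotonicity, and we use none of these results. For normal base measures we apply the familiar dominated convergence argument from this literature.

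Section 2 sets out the model and proves theorems 1–4, which are numbered as in Bush *et al.* (2010). Section 3 gives the converse, on which nothing in Section 2 depends. Section 4 concludes.

## 2. The model and its limit

There are $k$ treatments, and the data $\mathbf X=(X_1,\ldots,X_k)$ are fixed throughout. Treatment $i$ has parameter $\theta_i\in\mathbf R$ and a non-negative, measurable likelihood $L_i(\theta_i)$. For each $t$, let $\alpha_t$ be a measure on $\mathbf R$ with total mass $M_t\in(0,\infty)$. The $t$th prior is

$$
G\sim\mathrm{Dir}(\alpha_t),\qquad \theta_1,\ldots,\theta_k\mid G\overset{\text{IID}}{\sim}G .
$$

The Pólya urn scheme generates $\boldsymbol\theta$ through a partition $\mathbf s$ of the treatments into $p$ clusters, with sizes $c_1,\ldots,c_p$ and locations $\boldsymbol\gamma=(\gamma_1,\ldots,\gamma_p)$. Here $s_i$ labels the cluster of treatment $i$, clusters are numbered in order of appearance and $\theta_i=\gamma_{s_i}$. Distinct clusters may share a location if $\alpha_t$ has atoms. With $\alpha_t^p$ denoting the $p$-fold product measure, the joint prior of $(\mathbf s,\boldsymbol\gamma)$ is

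$$
\frac{g(\mathbf s)\,\alpha_t^p(\mathrm d\boldsymbol\gamma)}{M_t(M_t+1)\cdots(M_t+k-1)},\qquad g(\mathbf s)=\prod_{j=1}^p\Gamma(c_j)
\tag{1}
$$

(Blackwell and MacQueen, 1973; Antoniak, 1974; Lo, 1984). The likelihood is $P(\mathbf X|\mathbf s,\boldsymbol\gamma)=\prod_iL_i(\gamma_{s_i})$. For a given $\mathbf s$, define

$$
\nu_t(A)=\int_A P(\mathbf X|\mathbf s,\boldsymbol\gamma)\,\alpha_t^p(\mathrm d\boldsymbol\gamma),\qquad m_t(\mathbf s)=\nu_t(\mathbf R^p).
$$

We call $m_t(\mathbf s)$ the marginal likelihood, noting that it is computed with the unnormalized base measure. The denominator in expression (1) cancels from Bayes's formula, leaving

$$
P_t(\mathbf s|\mathbf X)=\frac{g(\mathbf s)\,m_t(\mathbf s)}{\sum_{\mathbf u}g(\mathbf u)\,m_t(\mathbf u)},
\tag{2}
$$

where the sum is over the finitely many partitions.

Now let $\alpha$ be a $\sigma$-finite measure, possibly of infinite mass. Replacing $\alpha_t$ by $\alpha$ defines $\nu$ and $m(\mathbf s)$. It also defines the formal posterior $P(\mathbf s|\mathbf X)$, provided that the sum in equation (2) is positive and finite.

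### 2.1. The middle and the tail

The following definition and conditions are those of Bush *et al.* (2010), in our notation. For $0<\varepsilon<1$, write $\delta=\varepsilon/(1-\varepsilon)$.

*Definition 1.* A box $K=[-k_1,k_1]\times\cdots\times[-k_p,k_p]$ is a middle for $\mathbf s$ at level $\varepsilon$ if $(1-\varepsilon)\,m(\mathbf s)\leqslant\nu(K)$.

(a) Condition on the middle: $|\nu_t(K)-\nu(K)|<\varepsilon\,\nu(K)$ for all sufficiently large $t$.

(b) Condition on the tail: $\nu_t(K^{\mathrm c})<\delta\,\nu(K)$ for all sufficiently large $t$.

**Theorem 1.** Suppose that, for each $\mathbf s$ and each $0<\varepsilon<1$, some middle at level $\varepsilon$ satisfies conditions (a) and (b). Then, for every $\mathbf s$,

$$
m_t(\mathbf s)\to m(\mathbf s)\in(0,\infty)\qquad\text{and}\qquad P_t(\mathbf s|\mathbf X)\to P(\mathbf s|\mathbf X)>0 .
$$

*Proof.* Fix $\mathbf s$, $\varepsilon$ and such a middle $K$. The strict inequality in condition (a) forces $0<\nu(K)<\infty$. Definition 1 then rearranges to $\nu(K^{\mathrm c})\leqslant\delta\,\nu(K)$, so $0<m(\mathbf s)<\infty$. For large $t$, both $\nu_t(K^{\mathrm c})$ and $\nu(K^{\mathrm c})$ lie in $[0,\delta\,\nu(K)]$, and hence

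$$
|m_t(\mathbf s)-m(\mathbf s)|\leqslant|\nu_t(K)-\nu(K)|+|\nu_t(K^{\mathrm c})-\nu(K^{\mathrm c})|\leqslant(\varepsilon+\delta)\,m(\mathbf s).
\tag{3}
$$

Since $\varepsilon+\delta\to0$ as $\varepsilon\to0$, we have $m_t(\mathbf s)\to m(\mathbf s)$. The finite sum in equation (2) thus has a positive, finite limit, and we may pass to the limit in that equation. □

The proof does not use the shape of $K$, the topology of $\mathbf R$ or the product form of the likelihood. It applies unchanged to measurable middles in any parameter space.

We have allowed $K$ to depend on $\varepsilon$, as the proof of Bush *et al.* (2010) does. Their conditions could instead be read as requiring one fixed $K$ to satisfy (a) and (b) for every $\varepsilon$. They then say that $\nu_t(K)\to\nu(K)\in(0,\infty)$ and $\nu_t(K^{\mathrm c})\to0$. The posterior (2) therefore converges under this reading also, with $\nu(K)$ in place of $m(\mathbf s)$.

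### 2.2. Normal base measures

Fix $M>0$ and let $\tau_t\to\infty$. The sequence that is used in applications is

$$
\alpha_t(\mathrm d\gamma)=M\exp(-\gamma^2/2\tau_t^2)\,\mathrm d\gamma,\qquad \alpha(\mathrm d\gamma)=M\,\mathrm d\gamma .
\tag{4}
$$

Thus $\alpha_t$ is the $N(0,\tau_t^2)$ distribution scaled to have mass $M\tau_t\sqrt{2\pi}$. Bush *et al.* (2010) handled this sequence by verifying conditions (a) and (b). That step can be omitted, because each posterior is a reweighting of the limiting posterior. The argument is of the type introduced by Scheffé (1947); compare corollaries 3.3 and 3.4 of Bioche and Druilhet (2016).

Let $Q_t$ be the joint posterior of $(\mathbf s,\boldsymbol\gamma)$, which is proportional to $g(\mathbf s)\,\nu_t(\mathrm d\boldsymbol\gamma)$. Let $Q$ be its formal counterpart, proportional to $g(\mathbf s)\,\nu(\mathrm d\boldsymbol\gamma)$. Write $E$ for expectation under $Q$, and $\|Q_t-Q\|=\sup_A|Q_t(A)-Q(A)|$.

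**Theorem 2.** Take the measures (4), and suppose that the $m(\mathbf s)$ are all finite and not all 0. Then $\|Q_t-Q\|\to0$. In particular, the posteriors of $\mathbf s$ and of $\boldsymbol\theta$ converge in total variation.

*Proof.* Put $h_t=\exp(-\sum_j\gamma_j^2/2\tau_t^2)$. Since $\alpha_t^p=h_t\,\alpha^p$, the density of $Q_t$ with respect to $Q$ is $h_t/E(h_t)$. Therefore

$$
2\|Q_t-Q\|=E\left|\frac{h_t}{E(h_t)}-1\right|\leqslant|1-E(h_t)|+E|h_t-1|\leqslant2E|h_t-1|.
\tag{5}
$$

As $0<h_t\leqslant1$ and $h_t\to1$ pointwise, the right-hand side tends to 0. □

The requirement that some $m(\mathbf s)$ be positive loses nothing. Without it, every $m_t(\mathbf s)$ is 0 and no posterior is defined. The inequality $1-\exp(-x)\leqslant x$ also supplies a rate,

$$
\|Q_t-Q\|\leqslant E\Big(\sum_j\gamma_j^2\Big)\Big/2\tau_t^2,
$$

whenever this expectation is finite.

### 2.3. Propriety in the analysis-of-variance models

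Suppose that treatment $i$ has $n_i\geqslant1$ independent normal observations $X_{il}$ with mean $\theta_i$. In model 0 the variances are known. In model 1 there is a common unknown variance $v$ with prior $\mathrm dv/v$. Let $S=\sum_i\sum_l(X_{il}-\bar X_i)^2$ be the within-treatment sum of squares.

**Theorem 3.** Under model 0 with the measures (4), the posterior of $\boldsymbol\theta$ converges in total variation to a proper distribution that gives positive probability to every partition.

*Proof.* As a function of $\boldsymbol\gamma$, the likelihood is a positive constant times a product of $p$ normal densities. Hence $0<m(\mathbf s)<\infty$ for every $\mathbf s$, and theorem 2 applies. □

**Theorem 4.** Under model 1 with the measures (4), suppose that $S>0$. Then the posterior of $(\boldsymbol\theta,v)$ converges in total variation to a proper distribution that gives positive probability to every partition.

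The proof requires one bound on an integral and is given in Appendix A.

## 3. Necessity of the conditions

Convergence of every marginal likelihood might seem to demand more than convergence of the posterior, since a common factor cancels from equation (2). Under the regularity assumptions below, the two are equivalent. The reason is that merging two clusters replaces a product of two integrals by one integral, so an excess of mass does not cancel from the odds.

Write $\alpha(f)=\int f\,\mathrm d\alpha$. The measures $\alpha_t$ converge vaguely to $\alpha$ if $\alpha_t(f)\to\alpha(f)$ for every continuous $f$ with compact support. Finite measures converge weakly if the same holds for every bounded continuous $f$. We use three standard facts on Euclidean spaces (Billingsley, 1999; Kallenberg, 2002). Vague convergence of probability measures to a probability measure implies weak convergence. Finite products of weakly convergent finite measures converge weakly. Under weak convergence, the measure of a Borel set converges if its boundary is null for the limit.

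We shall also use a likelihood that vanishes at infinity as a test function for vague convergence, as Bioche and Druilhet (2016) did in their corollary 3.5.

**Theorem 5.** Let $k\geqslant2$ and let $\alpha_t$ converge vaguely to $\alpha$. Suppose that each $L_i$ is positive and continuous, tends to 0 at $\pm\infty$ and has $0<\alpha(L_i)<\infty$. Then the following statements are equivalent:

(i) the hypothesis of theorem 1 holds;

(ii) $P_t(\mathbf s|\mathbf X)\to P(\mathbf s|\mathbf X)$ for every $\mathbf s$;

(iii) $\alpha_t(L_i)\to\alpha(L_i)$ for $i=1,\ldots,k$.

*Proof.* The $L_i$ are positive and bounded, and the marginal likelihoods factor over clusters. Hence all $m(\mathbf s)$ and $m_t(\mathbf s)$ are positive and finite. Statement (i) implies statement (ii) by theorem 1.

Assume statement (ii). The odds of the partition that joins only treatments 1 and 2, against the partition into singletons, give

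$$
\frac{\alpha_t(L_1L_2)}{\alpha_t(L_1)\,\alpha_t(L_2)}\to\frac{\alpha(L_1L_2)}{\alpha(L_1)\,\alpha(L_2)}>0 .
\tag{6}
$$

Put $x_{it}=\alpha(L_i)/\alpha_t(L_i)$. Each $L_i$ is an increasing limit of non-negative continuous functions with compact support, so $\limsup_t x_{it}\leqslant1$. Every subsequence thus has a further subsequence along which $x_{1t}\to x_1$ and $x_{2t}\to x_2$, with $x_1,x_2\in[0,1]$. Along it,

$$
\frac{\alpha_t(L_1f)}{\alpha_t(L_1)}\to x_1\frac{\alpha(L_1f)}{\alpha(L_1)}
$$

for every continuous $f$ with compact support. Both sides are linear in $f$ and bounded in absolute value by $\sup|f|$. The convergence therefore extends to uniform limits of such functions, and so to $f=L_2$. It follows that the left-hand side of expression (6) tends to $x_1x_2$ times the right-hand side. Hence $x_1x_2=1$, and $x_1=x_2=1$. The subsequence and the pair of treatments were arbitrary, which proves statement (iii).

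Assume statement (iii). The probability measures $L_i\,\mathrm d\alpha_t/\alpha_t(L_i)$ converge vaguely, and hence weakly, to $L_i\,\mathrm d\alpha/\alpha(L_i)$. Thus $L_i\,\mathrm d\alpha_t\to L_i\,\mathrm d\alpha$ weakly. This convergence survives multiplication by the other likelihoods in the cluster of treatment $i$, since they are bounded and continuous. Taking the product over clusters gives $\nu_t\to\nu$ weakly for each $\mathbf s$.

Given $\varepsilon$, choose $K=[-r,r]^p$ with $\nu(K^{\mathrm c})<\delta\,\nu(K)$ and $\nu(\partial K)=0$. The first requirement holds for all large $r$, and the second excludes only countably many $r$. Then $K$ is a middle, $\nu_t(K)\to\nu(K)>0$ and $\nu_t(K^{\mathrm c})\to\nu(K^{\mathrm c})$. Conditions (a) and (b) follow, which proves statement (i). □

Statement (iii) is not automatic, as a variant of the example of Bush *et al.* (2010) shows. Take normal likelihoods, and let $\alpha_t$ be Lebesgue measure on $[-t,t]$ plus an atom of mass $1/L_1(t)$ at $t$. The vague limit $\alpha$ is Lebesgue measure, but $\alpha_t(L_1)\to\alpha(L_1)+1$.

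## 4. Conclusions

The conditions on the middle and the tail control each marginal likelihood separately. Once the base measure is left unnormalized, the convergence theorem reduces to inequality (3) and the normalization of a finite vector. For the normal sequence, the conditions need not be checked at all: propriety of the formal posterior suffices, and the cluster locations converge along with the partition.

Under the assumptions of theorem 5, the conditions of Bush *et al.* (2010) are exactly what is required for convergence to the formal posterior. In that setting they can be checked through $k$ one-dimensional integrals, one for each treatment.

## Appendix A

We prove theorem 4. Let $n=\sum_in_i$. Since $S>0$, some $n_i$ exceeds 1, and so $n>k\geqslant p$. The likelihood is

$$
(2\pi v)^{-n/2}\exp\Big[-\frac1{2v}\Big\{S+\sum_{i=1}^kn_i(\bar X_i-\gamma_{s_i})^2\Big\}\Big].
$$

Retain one term of the sum for each cluster and replace its $n_i$ by 1. This can only increase the likelihood, whose integral against $\alpha^p$ is therefore positive and at most

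$$
M^p(2\pi v)^{-(n-p)/2}\exp(-S/2v).
\tag{7}
$$

This bound is integrable against $\mathrm dv/v$, at 0 because $S>0$ and at $\infty$ because $n>p$. The formal posterior $Q$ of $(\mathbf s,\boldsymbol\gamma,v)$ is thus proper and gives positive probability to every partition. The posterior $Q_t$ again has density $h_t/E(h_t)$ with respect to $Q$, and inequality (5) with dominated convergence completes the proof. □

The limit is the same if the prior on $v$ is simultaneously approximated by inverse gamma densities proportional to $v^{-a_t-1}\exp\{-1/(vb_t)\}$, with $a_t\to0$ and $b_t\to\infty$. The function $h_t$ then acquires the factor $v^{-a_t}\exp\{-1/(vb_t)\}$. It still tends to 1 pointwise, and it is at most $1+1/v$ once $a_t\leqslant1$. Bound (7) shows that $E(1/v)<\infty$, so dominated convergence applies as before.
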